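# Deciding Linear and Non-Linear Invariants for Time-Series Constraints that Combine Sums with Maxima or with Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arafailova, Beldiceanu and Simonis gave sound methods for proving invariants of conjunctions of sequence constraints whose register automata compute sums. We give a complete method for a larger class of automata, which cut a sequence into blocks, give each block a non-negative additive value, and return the sum, the maximum or the minimum of these values. The class covers their incremental automata and the NB, SUM_WIDTH, MAX_WIDTH and MIN_WIDTH time-series constraints. For any conjunction that does not contain both a maximum and a minimum, we decide whether a Presburger formula on the results and the sequence length is an invariant, and we compute the best constant term of a linear invariant. Over this class of automata the decision problem is TOWER-complete, and it is elementary when the number of counters under maxima or minima is fixed. The restriction cannot be dropped: when the regular expressions are part of the input, one MAX_WIDTH and one MIN_WIDTH constraint, together with sums, make the problem undecidable.

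## 1 Introduction

We present a decision procedure for invariants of a conjunction of constraints imposed on one integer sequence. An *invariant* is a formula that links the results of the constraints and the sequence length, and that holds for every sequence.

Our starting point is the work of Arafailova, Beldiceanu and Simonis [1]. Their Theorem 1 yields a sufficient test for linear invariants of *incremental* register automata. Their Theorem 3 yields an exact test for non-linear invariants, provided that each atomic relation mentions at most one result and is recognised by a finite automaton. Relations between two results are handled by an incomplete method. Both theorems concern constraints that aggregate by a sum.

We obtain an exact test for all Presburger formulae and any number of constraints, and we also allow the maximum or the minimum as an aggregator. With these aggregators, the set of feasible results need not be definable in Presburger arithmetic. We therefore do not compute this set. We instead remove the counters under a maximum or a minimum one at a time, while preserving the existence of a counterexample.

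Our results, collected in Theorem 1, are as follows.

- First, Sections 4 to 6 show that invariants are decidable for every conjunction of *block constraints* (Definition 1) that does not contain both a maximum and a minimum.
- Second, for the same conjunctions, Section 6.2 computes the best constant term of a linear invariant, and the least length from which a formula always holds.
- Third, Section 7.1 proves that the complexity of the decision procedure, TOWER, is optimal for block constraints, even for a single linear inequality.
- Fourth, Section 7.2 proves undecidability for sums combined with one maximum and one minimum.

For sums alone, decidability is not new. It follows from Parikh's theorem and the translation of additive register automata into unambiguous weighted automata [2]. The closest work is by Filiot, Mazzocchi and Raskin [8], who decide Presburger combinations of such automata and of synchronised iterated sums. Their positive results rest on semilinearity. They also obtain undecidability when Presburger combinations are iterated without restriction under sum or maximum, which is close to our Theorem 1(4b).

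Bozzelli and La Torre [5] found a similar frontier between upper and lower bounds in parametric timed automata. There the parameters are related to each other, but not to quantities counted along the run. One-sided quadratic inequalities without automata are studied in [10, 16]. Since a Petri net can bound a counter by a complementary place, decidability for maxima could also be derived from Petri net reachability, with the Ackermannian bound of [13].

We borrow three ideas: the use of the Steinitz lemma to find zero sums [7], the treatment of a repeatable cycle as an arbitrarily large increment [4], and the use of a known product to make inequalities tight [6].

## 2 Background

This section recalls the constraints of [1] and the classical results that we use.

### 2.1 Time-Series Constraints and Incremental Automata

The *signature* of an integer sequence $X=\langle X_1,\dots,X_n\rangle$, $n\ge1$, is the word of length $n-1$ over $\Sigma=\{<,=,>\}$ that compares consecutive elements. Every word over $\Sigma$ is a signature.

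Let $\sigma$ be a regular expression over $\Sigma$ with two trimming constants $a_\sigma,b_\sigma\in\mathbb N$. An *occurrence* of $\sigma$ is a non-empty interval of the signature that matches $\sigma$ and is maximal for inclusion. An occurrence with $\ell$ letters has *width* $\ell+1-a_\sigma-b_\sigma$, which we assume to be positive. The constraints NB_σ, SUM_WIDTH_σ, MAX_WIDTH_σ and MIN_WIDTH_σ return the number of occurrences and the sum, maximum and minimum of their widths [3]. We let them return $0$ when there is no occurrence. As widths are positive, a formula can detect this case and apply another convention.

An *incremental automaton* [1, Property 1] is a deterministic automaton with a main register $R$, whose last value is returned, and potential registers $A_1,\dots,A_r$. All initial values are natural numbers. Each transition performs simultaneous updates
$$R\gets R+c_0+\sum_j\lambda_jA_j,\qquad A_j\gets c_j+\kappa_jA_j,$$
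where $c_0,c_j\in\mathbb N$, and $\lambda_j,\kappa_j\in\{0,1\}$ are not both $1$.

### 2.2 Presburger Arithmetic and Complexity

*Presburger formulae* are the first-order formulae over $(\mathbb N,0,1,+,\le)$. A function is *elementary* if it is bounded by a tower of exponentials of fixed height. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$. The class TOWER consists of the problems decidable in time $\mathrm{tow}(f(\text{input size}))$ for some elementary $f$. Hardness refers to elementary reductions [17].

Paths may repeat nodes and arcs, and $\|\cdot\|$ is the maximum norm. We use the following facts.

- **(F1)** From a Presburger formula one can compute, in elementary time, its solution set as a finite union of *linear sets* $b+\mathbb Np_1+\dots+\mathbb Np_r$ [9, 12].
- **(F2)** The arc-count vectors of the paths between two nodes of a digraph are defined by a Presburger formula computable in polynomial time [18].
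- **(F3)** Vectors of $\mathbb R^d$ of norm at most $D$ that sum to zero can be ordered so that every partial sum has norm at most $dD$ (Steinitz lemma) [11].

## 3 Types of Constraints and Invariants

We first define our class of constraints and show that it covers those of Section 2.1. We then state the main theorem.

**Definition 1 (block constraint).** A *block automaton* is a possibly nondeterministic finite automaton over $\Sigma$ with finitely many *counters*. Each transition $e$ adds a number $w_i(e)\in\mathbb N$ to each counter $i$, and may then *close* $i$, which resets it to $0$. Cutting a path after every transition that closes $i$ splits it into *$i$-blocks*, followed by a possibly empty *tail*. The *value* of an $i$-block is the sum of $w_i$ over it.

A *block constraint* $\gamma(X,R)$ is given by a block automaton and an aggregator $g\in\{\mathrm{sum},\max,\min\}$. It holds if the signature of $X$ has an accepting run on which $g$, applied to the values of all blocks of all counters, gives $R$. A run without blocks gives $0$.

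**Lemma 1 (scope of block constraints).** *The following translations take elementary time.*

1. *The result of an incremental automaton, minus the initial value of its main register, is the result of a sum constraint.*
2. *For every $\sigma$, NB_σ and SUM_WIDTH_σ are sum constraints, MAX_WIDTH_σ is a max constraint, and MIN_WIDTH_σ is a min constraint.*

*Proof.* **[Proof of (1)]** As in [2], we guess the set $U$ of potential registers whose present value will reach $R$. A transition from $q$ to $q'$ gives, for every set $U'$, a transition from $(q,U)$ to $(q',U')$, where
$$U=\{j:\lambda_j=1\}\cup\{j\in U':\kappa_j=1\}.$$
It adds $c_0+\sum_{j\in U'}c_j$ to a single counter and closes it. This amount is exactly the variation of $R+\sum_{j\in U}A_j$.

The accepting states are the $(q,\emptyset)$ with $q$ accepting. Let $q_0$ be the old initial state. A new initial state, accepting if $q_0$ is, copies the transitions leaving every $(q_0,U)$ and adds to them the initial values of the registers in $U$. The sets $U$ are determined from right to left. Hence each accepted word has exactly one accepting run, and this run has the required sum.

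**[Proof of (2)]** Take a deterministic automaton for $\sigma$ with $r$ states. Distinct occurrences start at distinct positions. Suppose that occurrences $[i,j]$ and $[i',j']$, with $i<i'$, bring the automaton to the same state at a common position. Then $[i,j']$ matches $\sigma$, contradicting the maximality of $[i',j']$. So each position lies in at most $r$ occurrences, and the occurrences can be given $r$ colours so that those of one colour are disjoint.

The signatures annotated with such a colouring are defined by a monadic second-order formula with a bounded number of quantifier alternations. They are thus recognised by an automaton computable in elementary time. We guess the annotation and use one counter per colour, closed at the end of each occurrence. It receives either $1$ or the width, the trimming being done by the finite control. ∎

**Definition 2 (invariant, one-sided conjunction).** Consider block constraints $\gamma_1,\dots,\gamma_m$. A tuple $(n,R_1,\dots,R_m)$ is *feasible* if some $X$ of length $n$ satisfies every $\gamma_j(X,R_j)$. A formula is an *invariant* if all feasible tuples satisfy it. The conjunction is *one-sided* if it does not contain both a max and a min constraint.

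The linear, conditional linear and non-linear invariants of [1] are all Presburger formulae. This includes those that use $\mathrm{up}_R(n)$, the largest result of a sum constraint at length $n$. Indeed, after guessing where each tail starts, (F2) shows that the feasible pairs $(n,R)$ of such a constraint are Presburger-definable.

**Theorem 1 (deciding invariants).** *Consider conjunctions of block constraints, and let $k$ be the total number of counters of their max and min constraints.*

1. *For one-sided conjunctions, it is decidable whether a Presburger formula $\varphi(n,R_1,\dots,R_m)$ is an invariant. The problem is in TOWER, and is elementary for each fixed $k$.*
2. *Given a one-sided conjunction and a Presburger formula $\psi(x,n,R_1,\dots,R_m)$, consider the set of $x\in\mathbb N$ that satisfy $\psi$ with some feasible tuple. One can decide whether this set is empty, finite or infinite, and compute its maximum when it has one.*
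3. *The problem in (1) is TOWER-hard, both for sum and max constraints and for sum and min constraints, even for deterministic automata and a single linear inequality.*
4. *Without one-sidedness, the problem is undecidable in each of the following cases:*
   - *(a) there are one MAX_WIDTH and one MIN_WIDTH constraint, all others are NB or SUM_WIDTH constraints, the regular expressions are part of the input, and $\varphi$ is the negation of a conjunction of linear equations;*
   - *(b) the block automata are deterministic and $\varphi$ is a single linear inequality.*

**Example 1 (a feasible set outside Presburger arithmetic).** Let $P$, $S$ and $M$ be the number, total width and maximum width of the peaks of a sequence. Peaks of arbitrary positive widths can be concatenated. Hence, for $P,M\ge1$, the possible values of $S$ are given by $M+P-1\le S\le P\cdot M$. A Presburger definition of the feasible set would therefore define multiplication. Theorem 1 nevertheless decides all Presburger invariants of this conjunction. △

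## 4 From Invariants to Threshold Systems

We now restate the problem in terms of paths in a digraph.

**Definition 3 (threshold system).** A *threshold system* consists of:

- a digraph $G$, possibly with parallel arcs, with a source $s$ and a target $t$;
- $k$ counters, each declared *upper* or *lower*, which the arcs increment and close as in Definition 1;
- a Presburger formula $\Phi$ on the arc counts, on *thresholds* $y\in\mathbb N^k$, and on a variable $x$.

A path *respects* $y$ if every $i$-block has value at most $y_i$ when $i$ is upper, and at least $y_i$ when $i$ is lower. A *solution* is a triple $(\pi,y,x)$ satisfying $\Phi$, where $\pi$ is an $s$–$t$ path that respects $y$. We then call $x$ an *output*. The system is *one-sided* if all its counters are of the same kind.

We often *mark* a bounded number $b$ of positions of a path. To do so, we take $b+1$ copies of $G$, and join each node of a copy to the same node of the next copy by an arc that affects no counter. Block values are unchanged. The formula can now refer to the node at each mark and to the arc counts between marks. By marking both ends of an arc, it can also refer to that arc. In particular, it can state that a marked factor is an $i$-block and express its value.

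**Lemma 2 (reduction).** *From a conjunction and a Presburger formula $\psi(x,n,R_1,\dots,R_m)$, one can compute in elementary time a threshold system whose outputs are the $x$ that satisfy $\psi$ with some feasible tuple. Its upper counters are those of the max constraints, and its lower counters are those of the min constraints.*

*Proof.* Take the product of the automata, with a new source and a new target. Then $n$ is one plus the number of product transitions used. The formula asks for $R_1,\dots,R_m$ that satisfy $\psi$ and the following conditions.

For a sum constraint, we mark the start of the tail of each counter, and $R_j$ is the total of the increments that these counters receive before their marks. For a max or min constraint, all its counters have threshold $R_j$. Moreover, either none of them is ever closed and $R_j=0$, or a marked block of one of them has value $R_j$. ∎

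**Lemma 3 (normal form).** *In elementary time, and without changing the counters or the pairs $(y,x)$ that occur in solutions, a system can be put in the following form. Each arc $e$ has a weight $v(e)\in\mathbb Z^d$, and $\Phi$ states that the total weight $v(\pi)$ equals $(\mathbf 0,y,x)$.*

*Proof.* Apply (F1) to $\Phi$. Give each arc $e$ the weight $(-\mathbf 1_e,\mathbf 0,0)$, where $\mathbf 1_e$ is the unit vector of $e$. For each linear set $b+\sum_j\mathbb Np_j$, add a node with loops of weights $p_j$. It is entered from $t$ by an arc of weight $b$, and left by an arc of weight zero to a new target. The new arcs affect no counter. An old path extends to a path of weight $(\mathbf 0,y,x)$ exactly when its arc counts satisfy $\Phi$ with $y$ and $x$. ∎

## 5 Shortening the Solutions of One-Sided Systems

This section shows that, when all thresholds are large, a solution can be replaced by an object whose length is linear in its weight. Section 5.1 gives the common tool. Sections 5.2 and 5.3 treat upper and lower counters. Throughout, $k\ge1$, and $W\ge1$ bounds all increments.

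### 5.1 Finding Cycles of Total Weight Zero

For a digraph $G$ with $N$ nodes and weights in $\mathbb Z^d$ of norm at most $\Delta\ge1$, let
$$K(G)=3\Delta N^3(2dN\Delta+1)^d.$$

**Lemma 4 (zero-sum cycles).** *Let $\ell$ arc occurrences of a path $\pi$ be pinned, cutting the rest of $\pi$ into $\ell+1$ possibly empty pieces. The arc occurrences of each piece can be partitioned into simple cycles and a skeleton, that is, a path of length at most $N(N-1)$ with the same ends and the same visited nodes as the piece. If*
$$|\pi|>K(G)\,(\|v(\pi)\|+\ell+1),$$
*then a non-empty collection of these cycles, possibly from different pieces, has total weight zero.*

*Proof.* Cut a piece at the first visit of each node, which gives at most $N$ factors. Erase simple cycles from each factor until it repeats no node. What remains is a skeleton.

The pinned arcs and the skeletons have at most $(\ell+1)N^2$ arcs. So the total weight of the cycles has norm at most $r=\|v(\pi)\|+\Delta(\ell+1)N^2$. Add to the cycle weights $r$ auxiliary vectors of $\{-1,0,1\}^d$ that make the sum zero. By (F3), all these vectors can be ordered so that the partial sums take at most $M=(2dN\Delta+1)^d$ values.

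The auxiliary vectors cut this ordering into $r+1$ stretches of cycles. If no non-empty collection of cycles has weight zero, the partial sums along a stretch are distinct, so each stretch has fewer than $M$ cycles. Then
$$|\pi|\le(\ell+1)N^2+NM(r+1)\le K(G)\,(\|v(\pi)\|+\ell+1).\qquad∎$$

### 5.2 Upper Counters

**Lemma 5 (short paths).** *Suppose that all counters are upper, let $K=K(G)$, and let every $y_i$ be at least $4kKW$. If some $s$–$t$ path of weight $u$ respects $y$, then some such path has length at most $2K(\|u\|+2k+1)$.*

*Proof.* Let $\pi$ be a shortest such path, and assume that it exceeds the bound. Cut it into windows of $4kK$ arcs, the last one possibly shorter. For each counter $i$ and each window, pin the first and the last arc of the window that close $i$, if any, and call them *$i$-pins*. There are $\ell\le|\pi|/(2K)+2k$ pins, so $|\pi|>K(\|u\|+\ell+1)$.

Lemma 4 gives cycles of total weight zero. Discard them, and rebuild each piece by inserting its other cycles into its skeleton. We obtain a shorter path $\pi'$ of weight $u$. We show that it respects $y$, which is a contradiction.

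Fix $i$, and cut both paths after each $i$-pin. No arc after the last $i$-pin closes $i$. Each factor of $\pi'$ that ends with an $i$-pin uses a sub-multiset of the arcs of the corresponding factor of $\pi$. There are two cases.

- The factor is delimited by two $i$-pins of one window. Then it has at most $4kK$ arcs, so each of its blocks has value at most $4kKW\le y_i$.
- Otherwise, only its last arc closes $i$. It is then a single block in both paths, and its value has not increased. ∎

### 5.3 Lower Counters

Lemma 5 has no direct analogue for lower counters.

**Example 2 (a long solution).** Take one node with a loop that adds $1$ to a lower counter and a loop that closes it. Let $\Phi$ require exactly $y$ closings and $x=0$. Every solution has at least $y^2$ arcs, although its weight in normal form has norm $y$. However, the incrementing loop can be repeated freely, so there is no need to record how often it is used. △

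We make this observation systematic. For each counter we keep a *status*. Status $*$ means that the current block will be compared with the threshold. Status $0$ means that the block is to be made arbitrarily large later, and status $1$ that this has been done.

**Definition 4 (plan).** The digraph $G^+$ has nodes $(q,\beta)$, where $q$ is a node of $G$ and $\beta\in\{*,0,1\}^k$. It has two kinds of arcs.

- An arc $e$ from $q$ to $q'$ gives an *ordinary arc* from $(q,\beta)$ to $(q',\beta')$ whenever the following holds for each $i$. If $e$ does not close $i$, then $\beta'_i=\beta_i$. If it does, then $\beta_i\in\{*,1\}$ and $\beta'_i\in\{*,0\}$. This arc has the weight, increments and closings of $e$.
- A *jump* goes from $(q,\beta)$ to $(q,\beta')$, where $\beta'$ is obtained from $\beta$ by turning some $0$'s into $1$'s. It is *trivial* if $\beta'=\beta$. Jumps have weight zero and affect no counter.

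A *plan* is a path of $G^+$ from some $(s,\beta)$ with $\beta\in\{*,0\}^k$ to some $(t,\beta')$. An $i$-block of a plan is *checked* if counter $i$ has status $*$ at its start. The plan *respects* $y$ if, for every $i$, each checked $i$-block has value at least $y_i$.

**Definition 5 (witness, filling, balanced set).** Let $Y\ge1$. A *$Y$-witness* of a jump from $(q,\beta)$ to $(q,\beta')$ is a possibly empty path $\rho$ of $G$ from $q$ to $q$ such that, for each $i$:

- if $\beta_i=*$, then $\rho$ does not close $i$;
- otherwise, when $\rho$ is run with counter $i$ initially at $Y\beta_i$, this counter is at least $Y$ whenever it is closed, and at least $Y\beta'_i$ at the end.

A *$Y$-filling* of a plan assigns a $Y$-witness to each jump occurrence so that the witnesses have total weight zero. A set of jumps is *$Y$-balanced* if its members have $Y$-witnesses, one each, of total weight zero. It is *balanced* if it is $Y$-balanced for all $Y$.

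Since a jump never lowers a status, a concatenation of one or more $Y$-witnesses of a jump is again a $Y$-witness of it. Consequently, *a plan has a $Y$-filling iff its set of jumps is $Y$-balanced*. In one direction, concatenate the witnesses of equal jumps. In the other, take the same large number of copies of every witness, and share them among the occurrences of its jump, giving at least one to each.

A $Y$-witness is also a $Y'$-witness for $Y'\le Y$. As there are finitely many sets of jumps, there is a number $Y^*$ such that every $Y^*$-balanced set is balanced.

**Lemma 6 (expanding a plan).** *Replace the jumps of a plan by the witnesses of a $Y$-filling. The result is an $s$–$t$ path of $G$ with the same weight. Each of its $i$-blocks either has value at least $Y$, or contains all the ordinary arcs of a checked $i$-block of the plan.*

*Proof.* The witnesses have total weight zero. By induction along the plan, counter $i$ is at least $Y$ in the expanded path whenever its status is $1$. So it is at least $Y$ whenever it is closed by an ordinary arc leaving status $1$, or inside a witness. Every other closing of $i$ ends a checked block, and the witnesses inserted in such a block do not close $i$. ∎

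**Lemma 7 (short plans).** *Let $K=K(G^+)$, let $Y\ge1$, and let every $y_i$ be at least $4kKW$. If some plan of weight $u$ respects $y$ and has a $Y$-filling, then some such plan has at most $2K(\|u\|+k+1)$ ordinary arcs.*

*Proof.* Take such a plan with the fewest ordinary arcs, and fix a $Y$-filling of it. Let $\pi$ be the plan without its trivial jumps. We assume that $|\pi|>2K(\|u\|+k+1)$, and construct such a plan with fewer ordinary arcs.

**[Pinning]** Pin each arc that closes some counter $i$ and has status $*$ for $i$ at its origin or at its destination. If there are $b_i$ checked $i$-blocks, counter $i$ causes at most $2b_i+1$ pins. A checked block has at least $4kK$ ordinary arcs, so $b_i\le|\pi|/(4kK)$. Thus $\ell\le|\pi|/(2K)+k$, and Lemma 4 gives a non-empty collection $Z$ of cycles of total weight zero. Each of them contains an ordinary arc, since non-trivial jumps increase the number of $1$'s.

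Within a piece, each counter either has status $*$ throughout and is never closed, or never has status $*$.

**[Rearranging]** Replace each piece by its skeleton. Insert each of its cycles, and each of its deleted trivial jumps, at a node of this skeleton. Every jump occurrence keeps its witness. We obtain a plan of weight $u$ with a $Y$-filling, and its checked blocks have the same values as before.

**[Contracting]** Let $z\in Z$ be inserted at $(q,\beta)$. Let $\rho_z$ be the path of $G$ obtained from $z$ by replacing its jumps by their witnesses. Then $\rho_z$ is a $Y$-witness of the trivial jump at $(q,\beta)$. Indeed, it closes no counter of status $*$, and for the other counters the induction of Lemma 6 applies.

Replace each $z\in Z$ by this trivial jump, with witness $\rho_z^{\,Y}$. Replace the witness of every other remaining jump by its $Y$-th power. The plan still has weight $u$. The total weight of the new witnesses is $Y$ times the combined weight of the old witnesses and of $Z$, which is zero. So we have a $Y$-filling of a plan with fewer ordinary arcs.

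**[Repairing]** A checked $i$-block may have lost value. In that case it contains a new jump whose witness $\rho_z^{\,Y}$ adds at least $Y$ to counter $i$. Within this block, change the status of $i$ to $0$ before that jump and to $1$ after it. The result is still a plan. No witness in the block closes $i$, so each remains a $Y$-witness of its relabelled jump. The conditions on the other counters are unaffected.

After doing this for all such blocks, the plan respects $y$. This contradicts minimality. ∎

We also need to recognise balanced sets, and Lemma 7 itself provides the test.

**Lemma 8 (testing balance).** *Whether a set $T$ of jumps is balanced is decidable in elementary time.*

*Proof.* **[One value of $Y$ suffices]** Let $H$ be a weighted digraph with $k$ lower counters and increments at most $W$. Call $H$ *$Y$-solvable* if it has a source–target path of weight zero whose blocks all have value at least $Y$. Let $K=K(H^+)$ and $Y_H=4kKW+1$. We claim that if $H$ is $Y_H$-solvable, then it is $Y$-solvable for every $Y$.

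Indeed, the given path with all statuses $*$ is a plan without jumps that respects $(Y_H,\dots,Y_H)$. Lemma 7 gives a plan of weight zero that respects these thresholds, has a $Y$-filling, and has at most $2K(k+1)\le4kK$ ordinary arcs. It is too short to contain a checked block, so Lemma 6 proves the claim.

**[Encoding $T$]** Build $H$ by concatenating one gadget for each jump of $T$. For a jump from $(q,\beta)$ to $(q,\beta')$, the gadget consists of, in order:

1. a loop adding $1$ to each counter with $\beta_i=1$;
2. a copy of $G$, entered and left at $q$, without the arcs that close a counter with $\beta_i=*$;
3. a loop adding $1$ to each counter with $\beta'_i\ne1$;
4. an arc closing all counters.

The two loops sit on their own nodes, and all new arcs have weight zero.

If $T$ is $Y$-balanced, then following the witnesses and taking each loop $Y$ times shows that $H$ is $Y$-solvable. Conversely, in a path showing that $H$ is $Y$-solvable, the parts inside the copies of $G$ have total weight zero and are $Y$-witnesses. For $\beta_i=1$, this uses the fact that the initial value $Y$ passes every test "at least $Y$" that any other initial value passes.

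Thus $T$ is balanced iff $H$ is $Y_H$-solvable. To test this, store the counter values, capped at $Y_H$, in the nodes, delete the arcs that close too small a block, and apply (F2) and (F1). ∎

## 6 Deciding Invariants and Finding Their Constants

### 6.1 Removing One Counter

A small threshold can be handled by the finite control. If all thresholds are large, Section 5 shows that the largest one needs to be checked only a bounded number of times.

**Lemma 9 (removing a counter).** *From a one-sided system $\mathcal S$ with $k\ge1$ counters, one can compute in elementary time finitely many one-sided systems with $k-1$ counters such that:*

1. *each of their outputs is an output of $\mathcal S$;*
2. *if $(\pi,y,x)$ is a solution of $\mathcal S$ with $x\le\max_jy_j$, then $x$ is an output of one of them.*

*Proof.* Put $\mathcal S$ in normal form. Let $K$ be $K(G)$ if the counters are upper, and $K(G^+)$ if they are lower. Let $D=4KW(k+1)$. In each system below, one counter $i$ is removed and $y_i$ becomes an existentially quantified variable.

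**[A small threshold]** For each $i$ and each $c<4kKW$, build a system that requires $y_i=c$. It stores counter $i$, capped at $c+1$, in the nodes, and omits the arcs that close a block violating the threshold $c$. These systems satisfy (1), and cover all solutions in which some threshold is below $4kKW$.

For (2), it remains to consider a solution with all thresholds at least $4kKW$ and with $x\le y_i=\max_jy_j$. Its weight has norm $y_i$. The bounds of Lemmas 5 and 7 are then at most $4K(k+1)y_i$. So, in the path or plan that they provide, counter $i$ receives at most $Dy_i$ in total.

**[Large upper thresholds]** For each $i$, build a system that uses marks to divide the $i$-blocks into at most $2D+1$ groups of consecutive blocks. It requires each group to have total value at most $y_i$. This bounds every single block, so (1) holds.

For (2), take the path of Lemma 5 and form the groups greedily from the left. Any two consecutive groups have total value greater than $y_i$, so there are at most $2D+1$ groups.

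**[Large lower thresholds]** For each $i$, build a system on $G^+$, with a new source and target, whose paths are the plans. Each counter $j\ne i$ is incremented and closed only by arcs whose origin has status $*$ for $j$. Its blocks then have exactly the values of the checked $j$-blocks. The formula requires that:

- the weight is $(\mathbf 0,y,x)$;
- the set of jumps with a positive count is balanced, the balanced sets being listed by Lemma 8;
- there are at most $D$ checked $i$-blocks, all marked and all of value at least $y_i$.

Lemma 6, with $Y>\max_jy_j$, gives (1).

For (2), view $\pi$ as a plan with all statuses $*$, and apply Lemma 7 with $Y=Y^*$. The set of jumps of the resulting plan is balanced. Each checked $i$-block has value at least $y_i$, so there are at most $D$ of them. ∎

*Proof of Theorem 1(1).* We decide whether a one-sided system has a solution. Quantify its output existentially and let the new output be $0$. Lemma 9 then preserves the existence of a solution. After $k$ rounds we have systems without counters, which (F2) and (F1) decide. Each round is elementary, so the total time is bounded by $O(k+1)$ iterated exponentials of the input size. Finally, $\varphi$ is an invariant iff the system of Lemma 2 for $\psi=\neg\varphi$ has no solution. ∎

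### 6.2 Finding the Best Constants

Call a system *pumpable* if, for some fixed $y$, it has solutions with arbitrarily large outputs.

**Lemma 10 (testing pumpability).** *It is decidable whether a one-sided system is pumpable.*

*Proof.* Take the normal form, with weights in $\mathbb Z^d$. For a given $y$, a *configuration* is a node together with the counter values, capped at $y_i+1$. The paths that respect $y$ correspond to the paths of a finite digraph of configurations.

We claim that the system is pumpable iff some solution contains $d$ disjoint, possibly empty, factors such that each factor starts and ends in the same configuration, and their total weight is $(\mathbf 0,\mathbf 0,\xi)$ with $\xi>0$. Given such factors, repeating them all equally often proves pumpability.

Conversely, fix $y$ and take solutions with strictly increasing outputs. Decompose each into a skeleton and simple cycles of the configuration digraph, as in Lemma 4. There are finitely many skeletons and simple cycles. By Dickson's lemma, two solutions with outputs $x<x'$ have the same skeleton, and the second contains every cycle at least as often as the first. The extra cycles have total weight $(\mathbf 0,\mathbf 0,x'-x)$. By Carathéodory's theorem for cones, this vector is a non-negative rational combination of the weights of at most $d$ of them. Clear the denominators and insert the corresponding powers of these cycles into the first solution. This proves the claim.

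To express the condition of the claim, mark the ends of the factors. For each end and each counter, also mark the last closing before that end, or the start of the path if there is none. The configurations at the ends are then Presburger-definable. We obtain a one-sided system, whose solvability was decided above. ∎

*Proof of Theorem 1(2).* By Lemma 2, we consider the outputs of a one-sided system. We decide whether they are unbounded by induction on $k$. For $k=0$, use (F2) and (F1).

For $k\ge1$, replace $\Phi(\cdot,y,x)$ by $\exists x'\ge x\ \Phi(\cdot,y,x')$, which does not affect boundedness. Then the outputs are unbounded iff the system is pumpable or one of the systems of Lemma 9 has unbounded outputs. Sufficiency is clear. For necessity, take solutions with $x\to\infty$. If some $y$ occurs infinitely often, the system is pumpable. Otherwise the numbers $\min(x,\max_jy_j)$ tend to infinity, and each is an output of one of the finitely many systems of Lemma 9.

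If the outputs are bounded, test for $b=0,1,2,\dots$ whether some output is at least $b$, until the answer is negative. ∎

Theorem 1(2) gives exact versions of two synthesis steps of [1], for all one-sided conjunctions.

- With $\psi=(x=n\wedge\neg\varphi)$, it decides whether $\varphi$ holds for all long enough sequences, and finds the least length from which it does.
- Let $f=e_0n+\sum_je_jR_j$ take the value $c$ on some feasible tuple. With $\psi=(x=c-f)$, it finds the least $e$ such that $e+f\ge0$ is an invariant, or shows that there is none.

## 7 Lower Bounds

Call a threshold system *linear* if $\Phi$ is a conjunction of linear equations on the arc counts and the thresholds. We first show that one linear inequality can express its unsolvability.

**Lemma 11 (one inequality suffices).** *From a linear system one can compute, in elementary time, deterministic block constraints and a linear inequality that is an invariant iff the system has no solution. If all counters are upper (resp. lower), only sum and max (resp. min) constraints are used.*

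*Proof.* For each counter $i$, prepend a node with a loop that adds $1$ to $i$, and an exit arc that closes $i$. In the equations, replace $y_i$ by the count $Y_i$ of this loop, which is the value of the first $i$-block. Append a final arc to a new target. Write each equation as $A=B$, where $A$ and $B$ are combinations of arc counts with natural coefficients, the constants being carried by the final arc.

Encode the arcs by distinct words of equal length over $\{<,>\}$. All our automata deterministically accept the encodings of the source–target paths, and act on their counters at the last letter of each code. Each of $Y_i$, $A$ and $B$ is the result of a sum constraint. Let $R_i$ be the largest value of an $i$-block if $i$ is upper, and the smallest if $i$ is lower. Two counters closed by the final arc give $\max(A,B)$ or $\min(A,B)$, whichever is allowed.

Consider the terms $R_i-Y_i$ for upper counters, $Y_i-R_i$ for lower counters, and
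$$|A-B|=2\max(A,B)-A-B=A+B-2\min(A,B)$$
for the equations. They are non-negative and linear in the results. They all vanish iff the path is a solution with thresholds $Y_i$. The required inequality states that their sum is at least $1$. ∎

### 7.1 Hardness of One-Sided Conjunctions

*Proof of Theorem 1(3).* We reduce from the following problem. Given a deterministic two-register Minsky machine and $h$ in unary, does the machine halt within $\mathrm{tow}(h)$ steps, starting from zero registers? This problem is TOWER-hard, because such machines simulate Turing machines with an elementary slowdown [15, 17]. As TOWER is closed under complement, by Lemma 11 it suffices to encode it by a linear system. The construction works whether all counters are upper or all are lower.

**[Chains]** A *chain* with $\nu\ge1$ rounds is a gadget whose loops are used in the order
$$a^{r_0}\,b^{z_1}a^{r_1}\cdots b^{z_\nu}a^{r_\nu}.$$
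It has a fixed factor $\lambda\in\{1,2\}$, and two counters of its own with a common threshold $y$. They are updated as follows.

- Each $a$ adds $\lambda$ to the first counter, except in the last run of $a$'s. It adds $1$ to the second counter, except in the first run. Each $b$ adds $1$ to both.
- The arc leaving $b^{z_j}$ adds $\varepsilon_j$ to the first counter and $\varepsilon'_j$ to the second, and closes the first. The bits $\varepsilon_j,\varepsilon'_j$ are chosen by the finite control.
- For $j\ge1$, the arc leaving $a^{r_j}$ closes the second counter.

The first and last runs use their own nodes, so $\nu$, $r_0$ and $r_\nu$ are linear in the arc counts. The $j$-th blocks of the two counters have values
$$\lambda r_{j-1}+z_j+\varepsilon_j\qquad\text{and}\qquad z_j+r_j+\varepsilon'_j.$$
Linear equations require both counters to receive the same total $P$. Suppose that $P=\nu y$. The $\nu$ blocks of a counter all lie on the same side of $y$, so they all equal $y$. Hence
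$$r_j=\lambda r_{j-1}+\varepsilon_j-\varepsilon'_j\qquad(1\le j\le\nu).\tag{1}$$
Conversely, any natural numbers satisfying (1) are realised with $P=\nu y$ for every large enough $y$, by a suitable choice of the $z_j$.

**[Building a tower]** We concatenate levels $0,\dots,h$. Level $l$ has two chains with the same number of rounds $\nu_l$, the same threshold $y^{(l)}$ and the same total $P_l$. We require $\nu_0=1$ and $P_0=y^{(0)}$.

For $l<h$, both chains have $\lambda=2$ and all bits zero. Equations require the first chain to go from $r_0=1$ to $r_{\nu_l}=\nu_{l+1}$, and the second from $r_0=y^{(l+1)}$ to $r_{\nu_l}=P_{l+1}$. By (1) and induction, every solution satisfies $\nu_l=\mathrm{tow}(l)$ and $P_l=\nu_ly^{(l)}$ for all $l\le h$.

**[Simulating the machine]** The two chains of level $h$ have $\lambda=1$ and $r_0=0$, and represent the two registers. They are interleaved round by round. The finite control stores the state of the machine, and whether the latest run of $a$'s of each chain was empty. It therefore knows the next step of the machine. It sets $\varepsilon_j=1$ for an increment, $\varepsilon'_j=1$ for a decrement, and all other bits to $0$. The halting state idles, and the path must end in this state.

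By (1), a solution describes a computation that halts within $\mathrm{tow}(h)$ steps. Conversely, such a computation gives a solution: choose $y^{(h)},y^{(h-1)},\dots,y^{(0)}$ in this order, each large enough. ∎

### 7.2 Combining a Maximum with a Minimum

*Proof of Theorem 1(4).* It is undecidable whether a system of equations of the forms $x_j=1$, $x_j+x_l=x_r$ and $x_jx_l=x_r$ has a solution in $\mathbb N$ [14]. We may assume that it contains the equation $x_0=1$. We transform it in two steps, and then encode the result.

**[Only two multipliers]** Introduce variables $y$, $z$ and $c_{l,j}$, and require, for all $j$ and $l$,
$$x_j<z,\qquad c_{l,j}<z,\qquad y=\sum_jx_jz^{2j},\qquad x_l\,y=\sum_jc_{l,j}z^{2j}.$$
Then $z\ge2$ and $y\ge1$. Since $x_lx_j<z^2$, the uniqueness of expansions in base $z^2$ gives $c_{l,j}=x_lx_j$. Conversely, these conditions can be met for any values of the $x_j$ with $x_0=1$, by taking $z$ large. So we replace each product $x_lx_j$ by $c_{l,j}$.

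Evaluate the sums by Horner's rule in $z$, with new variables for the intermediate values. Each sum is at most $zy$, so every number multiplied by $z$ is at most $y$. The only non-linear conditions left are therefore of the forms "$p=ya$ with $a\le z$" and "$p=za$ with $a\le y$".

**[One direction for each multiplier]** Introduce $M$ with $M\ge y\cdot z$ and $M\le z\cdot y$. Using new variables $a',p'$ each time, replace the two forms by, respectively,
$$a+a'=z,\quad p+p'=M,\quad p\ge y\cdot a,\quad p'\ge y\cdot a';$$
$$a+a'=y,\quad p+p'=M,\quad p\le z\cdot a,\quad p'\le z\cdot a'.$$
Adding the two inequalities of a line shows that both are tight. After introducing slack variables, we have an equisolvable system made of linear equations, *lower conditions* $p_j\ge y\cdot a_j$, and *upper conditions* $p_j\le z\cdot a_j$. In every solution, all lower and upper conditions are tight.

**[Proof of (4a)]** Give every condition and every variable its own word $u\in\{<,>\}^h$, for a common $h\ge1$. Associate with it the regular expression $u\,{=}^{+}\,u$, with trimming constants $h$ and $h+1$. The width of $u\,{=}^{t}\,u$ is $t$. No word of this form is a proper factor of another, so every match is an occurrence, also for unions of these expressions.

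Represent each variable by the NB constraint of its expression. To the linear equations, add equations stating that:

- $a_j$ and $p_j$ are the results of NB and SUM_WIDTH for the expression of condition $j$;
- $y$ is the result of MIN_WIDTH for the union of the expressions of the lower conditions;
- $z$ is the result of MAX_WIDTH for the union of the expressions of the upper conditions.

A feasible tuple that satisfies all these equations also satisfies the lower and upper conditions, and hence gives a solution.

Conversely, take a solution. Concatenate $a_j$ words of width $y$ for each lower condition $j$, and $a_j$ words of width $z$ for each upper condition $j$. For each variable, append as many words of width $1$ as its value. Each occurrence is determined by a maximal run of the letter $=$, so the concatenation creates no other occurrence. The two conditions on $M$ ensure that both unions occur, and tightness gives the required total widths. Thus the negation of the conjunction of the equations is an invariant iff the Diophantine system has no solution.

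**[Proof of (4b)]** Build a linear system with one lower counter, of threshold $y$, and one upper counter, of threshold $z$. Represent each variable by the count of a loop. Each condition has its own gadget, which produces any number of complete blocks of the relevant counter, with arbitrary values. Equations state that their number is $a_j$ and their total value is $p_j$. Together with the linear equations above, this system is solvable iff the Diophantine system is. Lemma 11 concludes. ∎

## 8 Conclusion

We decided all Presburger invariants, and computed best constants, for conjunctions of block constraints that combine sums with maxima or with minima. This makes the invariant tests of [1] complete and extends them to either of the two other aggregators. For block constraints the decision problem is TOWER-complete, and allowing one maximum together with one minimum makes it undecidable.

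The procedure has not been implemented, and its cost is far above that of the methods of [1]. Two questions remain open. Our TOWER-hardness proof uses general block automata, so one-sided conjunctions of time-series constraints may be easier. Our undecidability proof uses regular expressions built for the purpose, so it does not settle conjunctions of MAX_WIDTH and MIN_WIDTH over the fixed patterns of [3].
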